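# On the Convergence of Rewritten Text to Human Writing: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Ponde, Das, More and Gupta (2026) bound the distance between human writing and machine text that has been rewritten $k$ times using a parameter fitted to $m$ human examples. We give a short, self-contained proof of their bound. Two applications of one Cauchy–Schwarz inequality control both the error in the fitted parameter and its effect on the text distribution. The proof needs no Dirichlet form, drift function, Hoeffding inequality or law of large numbers. It loses nothing in the constants, and it replaces their uniform bound on score differences by a second moment.

## 1 Introduction

The performance of an AI-text detector is limited by the total variation distance between machine and human text (Sadasivan et al., 2023). Ponde et al. (2026) study how far repeated paraphrasing can reduce this distance. Their main result, Theorem 3 of that paper, concerns the law $Q_{m,k}$ of a text after $k$ rewrites calibrated on $m$ human examples. It states that, with probability at least $1-\delta$,

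$$
\operatorname{TV}(Q_{m,k},P_H)\le M_k+\frac{\sigma B}{2\kappa}\sqrt{\frac{2\log(2/\delta)}{m}}. \tag{1.1}
$$

Here $P_H$ is the human distribution, $M_k$ decays geometrically, and $\sigma$ and $\kappa$ measure the variability of a score. The constant $B$ bounds the score change in one rewrite.

Their derivation of the second term introduces an empirical drift and a population drift, differentiates the latter, and compares the two by Hoeffding's inequality. A separate calculation converts parameter error into total variation. Can one argument do both jobs?

We show that the Hellinger affinity $\sum\sqrt{PQ}$ does both. If the estimate is far from the human parameter, then one of two fixed wrong parameters fits the data at least as well as the true one. An affinity bounds the probability of this event. If the estimate is close, an affinity bounds the distance between the text distributions. The contributions of this note are as follows.

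- We prove (1.1) in full from three short lemmas (Lemmas 1–3, Theorem 1).
- The same proof replaces $B$ by a root mean square $\bar B\le B$, so score differences may be unbounded (Assumption 2).
- We also recover the two other finite-sample guarantees of Ponde et al. (Corollary 1, Theorem 2). The main proof does not use these.

## 2 Related Work

**Repeated Paraphrasing.** The model, the estimator, and the split into rewriting and calibration errors are due to Ponde et al. (2026). Theirs is the only earlier proof of (1.1) that we know.

**Likelihood Ratios and Affinity.** Applying Markov's inequality to a power of the likelihood ratio goes back to Chernoff (1952). Ibragimov and Has'minskii (1981) and Golubev and Spokoiny (2009) develop this method for estimators. The closest argument to ours is that of Pinelis (2017, Section 6.1), who combines it with concavity of an ordinary log-likelihood. We adapt that argument to pseudolikelihood and bound the exponent explicitly. Lemma 2 is a standard Hellinger inequality (Le Cam, 1973; Stuart, 2010). Nishiyama (2020) gives a sharp version for prescribed means and variances.

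**Pseudolikelihood.** Besag (1975) introduced the estimator. Li et al. (2024) study it as the prediction of randomly masked coordinates, which is the view taken here.

**Positive Markov Operators.** Random-scan Gibbs kernels have nonnegative spectrum (Liu et al., 1995; Rudolf and Ullrich, 2013). The identity we use to handle rejections is an instance of the ordering of Peskun (1973) and Tierney (1998). The passage from eigenvalues to total variation is textbook material (Levin and Peres, 2017).

## 3 Setup

We work in the model of Ponde et al. (2026) and write $\operatorname{TV}(P,Q)=\frac12\sum_y|P(y)-Q(y)|$.

### 3.1 Texts and contexts

There are countably many content classes. Class $c$ has a finite set of admissible texts $\mathcal A_c=\mathcal S_{c,1}\times\cdots\times\mathcal S_{c,n_c}$, where $\mathcal S_{c,i}$ lists the phrasings of sentence $i$. It also has a score $L_c:\mathcal A_c\to\mathbb R$. Requirements on quality and meaning are built into $\mathcal A_c$, which rewriting never leaves.

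A *context* $x=(c,i,y_{-i})$ is a text with sentence $i$ hidden. Let $L_x(s)$ be the score of the text obtained by filling the gap with $s\in\mathcal S_{c,i}$. For $\beta$ in a compact interval $I\subset[0,\infty)$, put

$$
\pi_{c,\beta}(y)=e^{\beta L_c(y)-F_c(\beta)},\qquad p_\beta(s\mid x)=e^{\beta L_x(s)-F_x(\beta)},
$$

where $F_c(\beta)=\log\sum_y e^{\beta L_c(y)}$ and $F_x(\beta)=\log\sum_s e^{\beta L_x(s)}$. Then $p_\beta(\cdot\mid x)$ is the conditional law of the hidden sentence under $\pi_{c,\beta}$. For either family, differentiating the finite sum gives

$$
F'(\beta)=\mathbb E_\beta L,\qquad F''(\beta)=\operatorname{Var}_\beta L\ge0. \tag{3.1}
$$

### 3.2 Rewriting

Fix a target class $c$, and write $\mathcal A=\mathcal A_c$ and $\pi_\beta=\pi_{c,\beta}$. The proposal kernel $K_\beta$ hides a uniformly chosen sentence and redraws it from $p_\beta(\cdot\mid x)$. A symmetric function $O:\mathcal A\times\mathcal A\to[0,1]$ gives the probability of accepting the proposal. The rewriting kernel $T_\beta[O]$ is therefore the stochastic matrix with

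$$
T_\beta[O](y,z)=O(y,z)K_\beta(y,z)\qquad(y\ne z).
$$

The one-sentence changes with $O(y,z)>0$ are assumed to connect $\mathcal A$.

## 4 Mixing of the Rewriting Chain

The eigenvalues of $T_\beta[O]$ are real, as the next lemma shows. Let $1-\gamma_\beta$ be the second largest, counted with multiplicity, and set $\gamma_\beta=1$ if $|\mathcal A|=1$. Define

$$
\Gamma=\inf_{\beta\in I}\gamma_\beta,\qquad
\pi_*=\min_{\beta\in I,\,y\in\mathcal A}\pi_\beta(y),\qquad
M_k=\min\Big\{1,\ \tfrac12\sqrt{\pi_*^{-1}-1}\;e^{-\Gamma k}\Big\}.
$$

**Lemma 1 (Rewriting error).** *For $\beta\in I$, the eigenvalues of $T_\beta[O]$ lie in $[0,1]$, and*

$$
\operatorname{TV}(PT_\beta[O]^k,\pi_\beta)\le M_k
$$

*for every distribution $P$ on $\mathcal A$ and every $k\ge0$. Moreover, $\Gamma>0$.*

Appendix A.1 proves this by pairing $O$ with the complementary rule $1-O$. Since the bound is uniform in $\beta$, it also applies to a parameter chosen from data.

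## 5 Calibration Through Affinity

### 5.1 The human sample

**Assumption 1 (Shared parameter).** For some $\beta_H\in I$, the human distribution on each calibration or target class $c$ is $P_H^c=\pi_{c,\beta_H}$.

Draw a class $C$ from a distribution $\nu$, and then a text $H\sim P_H^C$. The calibration sample consists of $m$ independent copies $(C_j,H^{(j)})$ of $(C,H)$. The estimate $\widehat\beta_m$ is the smallest maximizer on $I$ of

$$
\ell_m(\beta)=\frac1m\sum_{j=1}^m\frac1{n_{C_j}}\sum_{i=1}^{n_{C_j}}\log p_\beta\big(H^{(j)}_i\,\big|\,C_j,i,H^{(j)}_{-i}\big).
$$

Now hide a uniformly chosen sentence of $H$. Call the resulting context $X$ and the hidden sentence $S$. With $R_x=\max_sL_x(s)-\min_sL_x(s)$, set

$$
\kappa=\inf_{\beta\in I}\mathbb E\,F_X''(\beta),\qquad \bar B=\big(\mathbb E\,R_X^2\big)^{1/2}.
$$

By (3.1), this $\kappa$ is the constant of Ponde et al.

**Assumption 2 (Second moment).** $0<\bar B<\infty$.

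Ponde et al. assume that a one-sentence change moves the score by at most $B$ in every calibration class, and that $L_C$ is nonconstant with positive probability. The first condition gives $\bar B\le B$. The second gives $\bar B>0$, because a nonconstant function on a product set changes along some coordinate, and $P_H^c$ has full support. Their assumption therefore implies ours.

### 5.2 Separating two distributions

For positive distributions $P,Q$ on a countable set, define

$$
D(P,Q)=-2\log\sum_u\sqrt{P(u)Q(u)}.
$$

**Lemma 2 (Means and affinity).** *If $g$ is square-integrable under $P$ and $Q$, then*

$$
(\mathbb E_Pg-\mathbb E_Qg)^2\le2\,(\mathbb E_Pg^2+\mathbb E_Qg^2)\,D(P,Q).
$$

The proof, in Appendix A.2, is one application of Cauchy–Schwarz. We use the lemma first with a centered score and later with a centered indicator.

### 5.3 Error of the estimate

**Lemma 3 (Calibration tail).** *Under Assumptions 1 and 2, $0<\kappa<\infty$, and for every $t>0$,*

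$$
\Pr\{|\widehat\beta_m-\beta_H|>t\}\le2\exp\Big(-\frac{m\kappa^2t^2}{2\bar B^2}\Big).
$$

Appendix A.3 contains the proof. A second moment suffices for this Gaussian tail because the only exponential moment we take is controlled by the square root of a likelihood ratio, whose mean is at most one.

## 6 Finite-Sample Convergence

### 6.1 The main bound

Let $P_M$ and $P_H$ be the machine and human distributions on the target class. Put

$$
Q_{m,k}=P_MT_{\widehat\beta_m}[O]^k,\qquad \sigma^2=\sup_{\beta\in I}\operatorname{Var}_{\pi_\beta}(L_c).
$$

**Theorem 1 (Convergence to human writing).** *Suppose Assumptions 1 and 2 hold, and let $m\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $k\ge0$ and all $P_M$,*

$$
\operatorname{TV}(Q_{m,k},P_H)\le M_k+\frac{\sigma\bar B}{2\kappa}\sqrt{\frac{2\log(2/\delta)}{m}}. \tag{6.1}
$$

*If $k_m\to\infty$, then $\operatorname{TV}(Q_{m,k_m},P_H)\to0$ almost surely.*

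Appendix A.4 completes the proof. Since $\bar B\le B$, the bound (6.1) implies (1.1).

### 6.2 Finitely many outputs

Fix a representation $\phi:\mathcal A\to\{1,\dots,d\}$, and let $P^\phi$ denote the image of $P$ under $\phi$. Write

$$
e_d(p,\delta)=\frac{\sqrt d+\sqrt{2\log(1/\delta)}}{2\sqrt p}.
$$

Given the calibration sample, run $p$ independent chains for $k$ steps, from arbitrary initial distributions. Let $\widehat Q$ be the empirical distribution of their outputs.

**Corollary 1 (Observed outputs).** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$
\operatorname{TV}(\widehat Q^\phi,P_H^\phi)\le M_k+\frac{\sigma\bar B}{2\kappa}\sqrt{\frac{2\log(4/\delta)}{m}}+e_d(p,\delta/2).
$$

This implies Theorem 4 of Ponde et al. See Appendix B.2 for the proof.

## 7 Convergence with a Learned Kernel

Ponde et al. also treat an arbitrary $P_H$ on $\mathcal A$, without Assumptions 1 and 2. Let $N=|\mathcal A|$, and let $\widehat P$ be the empirical distribution of $m$ independent draws from $P_H$. Fix an integer $\ell\ge1$, a number $0\le\rho<1$, and a finite family $\mathcal T$ of kernels such that

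$$
\operatorname{TV}(PT^\ell,QT^\ell)\le\rho\operatorname{TV}(P,Q)\qquad\text{for all }P,Q\text{ and all }T\in\mathcal T.
$$

Choose $\widehat T\in\mathcal T$ to minimize $\operatorname{TV}(\widehat PT,\widehat P)$. In this section, $\widehat Q$ is the empirical distribution of $p$ conditionally independent draws from $P_M\widehat T^k$.

**Theorem 2 (Learned kernel).** *Suppose $P_HT^\star=P_H$ for some $T^\star\in\mathcal T$, and let $k\ge q\ell$ for an integer $q\ge0$. With probability at least $1-\delta$,*

$$
\operatorname{TV}(\widehat Q^\phi,P_H^\phi)\le\rho^q+\Big(\frac{2\ell}{1-\rho}+1\Big)e_N(m,\delta/2)+e_d(p,\delta/2).
$$

The case $k=q\ell$ is their Theorem 7. Appendix B.3 replaces their error recursion by a single comparison with a stationary distribution.

## 8 Discussion and Limitations

The original proof of (1.1) passes through seven auxiliary results, proved in Appendices A.1, B.1, B.2, C.2 and C.4–C.6 of Ponde et al. The table shows what changes here.

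| Step | Ponde et al. | This note |
|---|---|---|
| Nonnegative spectrum despite rejections | Stationary flows, conditional variances, comparison of Dirichlet forms | $T[O]+T[1-O]=\mathrm{Id}+K$ |
| Parameter error | Empirical and population drifts, differentiation under the expectation, Hoeffding's inequality | Markov's inequality and Lemma 2 |
| Distributional error | Separate sensitivity lemma | Lemma 2 again |
| Almost sure convergence | Separate argument by the strong law | Summing the tail bound |

We retain the triangle inequality through $\pi_{\widehat\beta_m}$, the description of a Gibbs step as a projection, and the usual $L^2$ mixing estimate. All the tools are classical. The saving comes from using one quantity, $D$, for the whole statistical part.

Assumption 2 is strictly weaker than the original condition. For example, let class $c=1,2,\dots$ consist of one sentence with two phrasings whose scores differ by $c$, and let $\nu(c)\propto c^{-4}$. Then $\bar B$ is finite, but no finite $B$ exists.

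Assumption 1 remains a strong modeling hypothesis. We also give no new lower bounds on $\Gamma$ or $\kappa$, and either may be small for realistic texts.

## A Proofs for the Main Bound

### A.1 Proof of Lemma 1

The case $|\mathcal A|=1$ is trivial. Otherwise, fix $\beta$, omit it from the notation, and work in $L^2(\pi)$.

Redrawing a given sentence acts as a conditional expectation, which is an orthogonal projection. The average $K$ of these projections is self-adjoint and positive semidefinite. Self-adjointness means that $\pi(y)K(y,z)$ is symmetric, and symmetry of $O$ passes this property to $T=T[O]$ and to $T[1-O]$. Comparing off-diagonal entries and row sums gives

$$
T=K+\big(\mathrm{Id}-T[1-O]\big).
$$

A stochastic matrix has no eigenvalue above one. Both summands are therefore positive semidefinite, and the spectrum of $T$ lies in $[0,1]$.

The function $f=P/\pi-1$ is orthogonal to the constants, and $\|f\|_2^2=\sum P^2/\pi-1\le\pi_*^{-1}-1$. Self-adjointness gives $(PT^k)/\pi-1=T^kf$. Hence

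$$
2\operatorname{TV}(PT^k,\pi)=\|T^kf\|_1\le\|T^kf\|_2\le(1-\gamma)^k\|f\|_2\le e^{-\Gamma k}\sqrt{\pi_*^{-1}-1}.
$$

Together with $\operatorname{TV}\le1$, this is the stated bound.

Finally, if $Th=h$, the set where $h$ is maximal is closed under accepted moves, so $h$ is constant. Thus $\gamma_\beta>0$. Eigenvalues vary continuously with $\beta$ and $I$ is compact, so $\Gamma>0$. ∎

### A.2 Proof of Lemma 2

Factor $P-Q=(\sqrt P+\sqrt Q)(\sqrt P-\sqrt Q)$. By Cauchy–Schwarz,

$$
\Big(\sum g\,(P-Q)\Big)^2\le\sum g^2\big(\sqrt P+\sqrt Q\big)^2\cdot\sum\big(\sqrt P-\sqrt Q\big)^2.
$$

The first factor is at most $2\sum g^2(P+Q)$. The second equals $2(1-e^{-D/2})\le D$, where $D=D(P,Q)$. ∎

### A.3 Proof of Lemma 3

We have $F_x''\le R_x^2$, and $F_x''$ is continuous and positive whenever $R_x>0$. Hence $0<\mathbb E\min_IF_X''\le\kappa\le\bar B^2$.

On contexts of positive probability, let $\mu_\beta(x,s)=\Pr\{X=x\}\,p_\beta(s\mid x)$. Assumption 1 gives $(X,S)\sim\mu_{\beta_H}$. Fix $b\in I$ with $|b-\beta_H|=t$, and put $D=D(\mu_b,\mu_{\beta_H})$.

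*The two laws are separated.* Let $g(x,s)$ be $L_x(s)$ minus the midpoint of the range of $L_x$, so that $|g(x,s)|\le R_x/2$. Then $g^2$ has mean at most $\bar B^2/4$ under each $\mu_\beta$. By (3.1), Tonelli's theorem and Lemma 2,

$$
\kappa t\le\Big|\mathbb E\int_{\beta_H}^bF_X''(\beta)\,d\beta\Big|=\big|\mathbb E_{\mu_b}g-\mathbb E_{\mu_{\beta_H}}g\big|\le\bar B\sqrt D. \tag{A.1}
$$

*The wrong parameter rarely fits as well.* Let $r=\sqrt{p_b(S\mid X)/p_{\beta_H}(S\mid X)}$, so that $\mathbb E\,r=e^{-D/2}$. The quantity $\frac m2(\ell_m(b)-\ell_m(\beta_H))$ is a sum of $m$ independent copies of $\mathbb E[\log r\mid C,H]$. Markov's inequality for its exponential, followed by Jensen's inequality, gives

$$
\Pr\{\ell_m(b)\ge\ell_m(\beta_H)\}\le\big(\mathbb E\,e^{\mathbb E[\log r\mid C,H]}\big)^m\le(\mathbb E\,r)^m=e^{-mD/2}. \tag{A.2}
$$

If $|\widehat\beta_m-\beta_H|>t$, one of the two points $b=\beta_H\pm t$ lies between $\beta_H$ and $\widehat\beta_m$, and hence in $I$. Since $\ell_m$ is concave by (3.1), that point satisfies $\ell_m(b)\ge\ell_m(\beta_H)$. By (A.1) and (A.2), each of these two possibilities has probability at most $\exp(-m\kappa^2t^2/(2\bar B^2))$. ∎

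### A.4 Proof of Theorem 1

For $a,b\in I$, apply Lemma 2 with $g=\mathbf 1\{\pi_a>\pi_b\}-\frac12$. This gives

$$
\operatorname{TV}(\pi_a,\pi_b)^2\le D(\pi_a,\pi_b)=F_c(a)+F_c(b)-2F_c\Big(\frac{a+b}2\Big)\le\frac{\sigma^2(a-b)^2}4,
$$

where the last step is Taylor's formula at the midpoint with $F_c''\le\sigma^2$. Since $P_H=\pi_{\beta_H}$, Lemma 1 and the triangle inequality yield, for every $k$ and $P_M$,

$$
\operatorname{TV}(Q_{m,k},P_H)\le M_k+\frac\sigma2\,|\widehat\beta_m-\beta_H|.
$$

Lemma 3 with $t=(\bar B/\kappa)\sqrt{2\log(2/\delta)/m}$ now gives (6.1).

For each fixed $t$, the bounds in Lemma 3 are summable in $m$. By Borel–Cantelli, $\widehat\beta_m\to\beta_H$ almost surely. Since $\Gamma>0$, we also have $M_{k_m}\to0$, and the last claim follows. ∎

## B Proofs for the Further Guarantees

### B.1 Sampling error

This step follows Ponde et al. (2026). Take $p$ independent variables with values in a set of size $d$. Let $\widehat\mu$ be their empirical distribution and $\bar\mu$ the average of their laws. Since $\operatorname{Var}\widehat\mu(a)\le\bar\mu(a)/p$,

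$$
\mathbb E\operatorname{TV}(\widehat\mu,\bar\mu)\le\tfrac12\sum_a\sqrt{\bar\mu(a)/p}\le\tfrac12\sqrt{d/p}.
$$

We use the following case of McDiarmid's (1989) inequality. If a function of $p$ independent variables changes by at most $1/p$ when any one variable changes, then it exceeds its mean by more than $u>0$ with probability at most $e^{-2pu^2}$. The function $\operatorname{TV}(\widehat\mu,\bar\mu)$ has this property, so

$$
\Pr\{\operatorname{TV}(\widehat\mu,\bar\mu)>e_d(p,\delta)\}\le\delta. \tag{B.1}
$$

### B.2 Proof of Corollary 1

Theorem 1 at level $\delta/2$ bounds the distance from $P_H$ to all $p$ output laws at once. Averaging these laws and applying $\phi$ preserves the bound. Conditionally on the calibration sample, apply (B.1) at level $\delta/2$ to the images of the outputs under $\phi$. Adding the two errors and the two failure probabilities proves the claim. ∎

### B.3 Proof of Theorem 2

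We use the standard fixed-point estimate for a contraction, as in Seneta (1988). Put $\eta=\operatorname{TV}(\widehat P,P_H)$. Markov kernels do not increase total variation, and $T^\star$ fixes $P_H$, so

$$
\operatorname{TV}(\widehat P\widehat T,\widehat P)\le\operatorname{TV}(\widehat PT^\star,\widehat P)\le2\eta.
$$

By telescoping, $\ell$ steps of $\widehat T$ move $\widehat P$ by at most $2\ell\eta$. Let $\zeta$ be a stationary distribution of $\widehat T$, which exists because $\mathcal A$ is finite. Then

$$
\operatorname{TV}(\zeta,\widehat P)\le\operatorname{TV}(\zeta\widehat T^\ell,\widehat P\widehat T^\ell)+2\ell\eta\le\rho\operatorname{TV}(\zeta,\widehat P)+2\ell\eta,
$$

so $\operatorname{TV}(\zeta,\widehat P)\le2\ell\eta/(1-\rho)$. Contraction also gives $\operatorname{TV}(P_M\widehat T^k,\zeta)\le\rho^q$. Therefore

$$
\operatorname{TV}(P_M\widehat T^k,P_H)\le\rho^q+\Big(\frac{2\ell}{1-\rho}+1\Big)\eta,
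$$

and the same bound holds after applying $\phi$. Use (B.1) at level $\delta/2$ once for $\eta$, and once for the images of the outputs conditionally on the human sample. The triangle inequality and a union bound finish the proof. ∎
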